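\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}[theorem]{Statement}

\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Collecting Coupons with Friends\\Takes Fewer Meetings than Conjectured}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ``coupon collecting with friends,'' each of $m$ collectors samples $r_c$ coupons from $n$ types. Random pairs of collectors then meet and exchange coupons, with the aim that everyone obtains a full set. Alistarh and Davies proved that $O(m\log mn)$ meetings suffice when $r_c\ge 36(n+\frac{n\ln n}{m})$. They conjectured that, with this order of samples, so many meetings are needed even for a constant success probability.

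We disprove the conjecture and find the trade-off between samples and meetings up to constant factors. Fix $\eps>0$, let $m$ be large, and let $n\ge2$ be arbitrary. Suppose that $r_c$ is at least $1+\eps$ times the threshold for unlimited exchanges, and at most $\frac12 n\ln mn$. Then the optimal number of meetings is
\[
\Theta\Big(m\ln m+\frac{mn}{r_c}\,\min\{\ln m,\ \ln\ln mn\}^2\Big),
\]
which is $O(m\log^2m)$ however large $n$ is. Our strategy succeeds with probability at least $1-\frac1m$. The matching lower bound holds for any positive constant success probability, and for every strategy that does not know the future meetings.
\end{abstract}

\section{Introduction}
A collector who buys uniformly random stickers needs about $n\ln n$ of them to fill an album with $n$ slots, and almost all of her purchases are duplicates. A group of friends can put these duplicates to use. The friends pay for the saving in another way, since stickers change hands only when their owners meet.

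Alistarh and Davies \cite{AD21} introduced a model for this trade-off. Each of $m$ collectors draws $r_c$ coupons, after which $r_e$ uniformly random pairs interact, one pair at a time. Their main theorem \cite[Theorem 7]{AD21} says that if $r_c\ge36(n+\frac{n\ln n}{m})$, then $r_e=O(m\log mn)$ interactions complete all collections with probability $1-\frac1{mn}$. For $r_c\le\frac14n\ln n$, they proved a matching lower bound when the failure probability must be at most $\frac1n$. That bound comes from the unlikely event that some collector meets nobody, and for constant success probability their lower bound is only $\Omega(m\log m)$. They conjectured that $\Omega(m\log mn)$ interactions are necessary in this case too, whenever $r_c=O(n+\frac{n\ln n}{m})$ \cite[Conjecture 11]{AD21}. They also pointed out that their method does not apply when the number of samples is close to the minimum.

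Several neighboring problems are well understood. With unlimited exchanges, the group only has to sample $m$ copies of each coupon. Newman and Shepp \cite{NS60} and Erd\H{o}s and R\'enyi \cite{ER61} treated this for fixed $m$. For growing $m$, see Long \cite{L26} and Castro and Marinho \cite{CM26}, who also describe earlier work of Ivchenko. With a single type of coupon, the exchanging phase is a load balancing problem, for which even splitting was analyzed by Berenbrink, Friedetzky, Kaaser and Kling \cite{BFKK18}. One can reduce many types to one by first gathering all coupons at a single collector. However, Bramas, Masuzawa and Tixeuil \cite{BMT16} showed that gathering takes $\Theta(m^2)$ interactions when the future is unknown.

We determine the number of interactions that are needed. Let $\lambda^*>1$ be the solution of
\[
\lambda^*-1-\ln\lambda^*=\frac{\ln n}{m}\enspace.
\]
To first order, $\lambda^*n$ samples per collector are required even with unlimited exchanges (Lemma~\ref{lem:few}). We have $1+\frac{\ln n}m\le\lambda^*\le2+\frac{2\ln n}m$, and $\lambda^*\to1$ when $\ln n=o(m)$. Throughout the paper we write
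\[
\lambda:=\frac{r_c}{n},\qquad L:=\min\{\ln m,\ \ln\ln mn\},\qquad R:=m\ln m+\frac{mL^2}{\lambda}\enspace.
\]
For fixed $\eps>0$, large $m$, and every $n\ge2$, we prove the following.
\begin{itemize}
\item If $r_c\ge(1+\eps)\lambda^*n$, then $O(R)$ interactions suffice with probability at least $1-\frac1m$ (Theorem~\ref{thm:ub}).
\item If $r_c\le\frac12n\ln mn$, then every strategy that does not know the future pairs needs $\Omega(R)$ interactions to succeed with any positive constant probability (Theorem~\ref{thm:lb}).
\end{itemize}
The upper limit on $r_c$ is within a constant factor of the point at which exchanges become unnecessary \cite[Lemma 3]{AD21}. As an example, take $n=2^m$ with the number of samples from \cite{AD21}. The conjecture predicts $\Theta(m^2)$ interactions, and the answer is $\Theta(m\log^2m)$.

The upper bound combines a partial version of gathering with even splitting. We analyze it by the usual comparison of discrete and continuous averaging \cite{RSW98,BGPS06}. The lower bound is harder, because a strategy may treat each coupon differently, using the entire history. Its main step shows that, when $\ln n$ is at most a small power of $m$, no strategy does noticeably better than a certain random tree of rounded averages. We then show that this tree is slow. The square in $R$ has the same origin as the $e^{\Theta(\sqrt{d})}$ growth of Pemantle's min-plus tree of depth $d$, which was established by Auffinger and Cable \cite{AC17}. Our analysis of the tree adapts their method.

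\subsection{The Formal Problem Setting}
We use the model of \cite{AD21}, with $n\ge2$. The \emph{holding} of collector $v\in[m]$ is a vector $x_v\in\Z_{\ge0}^n$, where $x_v(\alpha)$ counts her copies of coupon $\alpha$. There are two phases.
\begin{enumerate}
\item In the collection phase, every collector receives $r_c$ independent uniform samples from $[n]$.
\item In the exchanging phase, $r_e$ independent uniform pairs of distinct collectors interact in turn. A pair $u,v$ may replace $x_u,x_v$ by any holdings $x_u',x_v'$ with $x'_u+x'_v=x_u+x_v$.
\end{enumerate}
A strategy is \emph{online} if the outcome of the $i$th interaction is a function of all the samples, the first $i$ pairs, and independent random bits. It \emph{succeeds} if in the end $x_v(\alpha)\ge1$ for all $v$ and $\alpha$.

\subsection{Preliminaries}
Asymptotic notation refers to $m\to\infty$, uniformly in $n$ and $r_c$. Constants may depend on $\eps$ in Sections~\ref{sec:samples} and~\ref{sec:ub}, and are absolute in Section~\ref{sec:lb}. We write $\log$ for $\log_2$. Vectors are rounded coordinatewise, and adding a number to a vector adds it to each coordinate. The smallest coordinate of $x$ is $\min x$, so $\min x_v$ is the number of full sets held by $v$.

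Let $\psi(x):=1-x+x\ln x$. On $[0,1]$ this function is continuous, decreasing, and at least $(1-x)^2/2$. Note that $\ln n=m\lambda^*\psi(1/\lambda^*)$. We use the inequality $1-x\ge4^{-x}$ for $x\in[0,\frac12]$, and the following standard facts.

\begin{statement}[Chernoff and McDiarmid bounds; see \cite{DP09}]\label{st:conc}
If $Z$ is a sum of independent variables with values in $[0,\theta]$, and $\mu=\Exp Z$, then for $x\in[0,1]$,
\[
\Prob{Z\le x\mu}\le e^{-\psi(x)\mu/\theta},\qquad \Prob{Z\ge(1+x)\mu}\le e^{-x^2\mu/(3\theta)}\enspace.
\]
If $Z$ is a function of $t$ independent variables, and changing one of them changes $Z$ by at most $b$, then $\Prob{Z\ge\Exp Z+s}\le e^{-2s^2/(tb^2)}$ for $s\ge0$.
\end{statement}

\begin{statement}[Harris \cite{H60}; negative association \cite{DR98}]\label{st:corr}
\leavevmode
\begin{enumerate}
\item[(a)] Two decreasing events $E,E'$ of independent real random variables satisfy $\Prob{E\cap E'}\ge\Prob E\Prob{E'}$.
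\item[(b)] Consider the holdings after the collection phase. If $E_\alpha$ is an increasing event of $(x_v(\alpha))_{v\in[m]}$ for each coupon $\alpha$, then $\Prob{\bigcap_\alpha E_\alpha}\le\prod_\alpha\Prob{E_\alpha}$.
\end{enumerate}
\end{statement}

\section{How Many Samples Are Needed?}\label{sec:samples}
We begin by checking that $\lambda^*n$ is the threshold for $r_c$ with unlimited exchanges. This is not new, and much finer results appear in \cite{L26,CM26}. We include short proofs because we need a bound on the surplus above the threshold, uniformly in $n$. Fix $\eps\in(0,1)$.

\begin{lemma}\label{lem:supply}
There are constants $\gamma\in(0,\frac18]$ and $c>0$, depending only on $\eps$, with the following property. If $r_c\ge(1+\eps)\lambda^*n$, then $K:=1+5\gamma\lambda$ is at most $\lambda$, and with probability at least $1-e^{-cm}$ every coupon is sampled at least $Km$ times.
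\end{lemma}

\begin{proof}
Let $2c:=\frac{\eps}{1+\eps}\psi(\frac1{1+\eps})$. Choose $\gamma$ so that $5\gamma\le\frac\eps{1+\eps}$ and $\psi$ varies by at most $c$ on intervals of length $5\gamma$. Then $K/\lambda=1/\lambda+5\gamma\le1$. Since $\ln n\le\frac{m\lambda}{1+\eps}\psi(1/\lambda)$, a Chernoff bound and a union bound give failure probability at most
\[
n\,e^{-m\lambda(\psi(1/\lambda)-c)}\le e^{-m\lambda\left(\frac{\eps}{1+\eps}\psi(1/\lambda)-c\right)}\le e^{-cm}\enspace.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:few}
If $r_c\le(1-\eps)\lambda^*n$, then the success probability is $o(1)$, even for $r_e=\infty$.
\end{lemma}

\begin{proof}
If $\lambda<1$, there are fewer than $mn$ samples. Otherwise $\lambda^*\ge1/(1-\eps)$, so $\ln n\ge m\lambda^*\psi(1-\eps)$ and $m\lambda=O(\ln n)$. Also $m\lambda\psi(1/\lambda)\le(1-\eps)\ln n$. A given coupon is therefore sampled exactly $m-1$ times with probability
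\[
(1+o(1))\,e^{-\lambda m}\frac{(\lambda m)^{m-1}}{(m-1)!}=(1+o(1))\frac{e^{-m\lambda\psi(1/\lambda)}}{\lambda\sqrt{2\pi m}}\ge n^{-1+\eps/2}\enspace.
\]
By Statement~\ref{st:corr}(b), all coupons are sampled at least $m$ times with probability at most $\exp(-n^{\eps/2})=o(1)$.
\end{proof}

\section{How Many Exchanges Suffice?}\label{sec:ub}
In an \emph{even split}, one of the two collectors receives $\lceil(x_u+x_v)/2\rceil$ and the other receives $\lfloor(x_u+x_v)/2\rfloor$. A single fair coin decides who gets which, so all the odd copies go to the same collector. We first record what even splitting does to a single coupon; compare \cite{BFKK18}.

\begin{lemma}\label{lem:spread}
Let $m\ge3$ and $0<\gamma\le\frac18$. Suppose that at least $(1+\gamma)m$ copies of a coupon are distributed arbitrarily. After $t$ even splits between random pairs, the probability that some collector has no copy is at most $3m^2e^{-\gamma t/m}$.
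\end{lemma}

\begin{proof}
The process is monotone, so we may assume that there are exactly $\lceil(1+\gamma)m\rceil\le\frac32m$ copies. Write $x_v$ for the number held by $v$, and let $\Psi:=\sum_v(x_v-1)(x_v-2)$. Every term is nonnegative, $\Psi\le3m^2$, and $\Psi\ge2$ if somebody has no copy. A split between $u$ and $v$ lowers $\Psi$ by $\Delta_{uv}:=\lfloor(x_u-x_v)^2/2\rfloor$.

If $x_v=0$, then $\sum_u\Delta_{uv}\ge\sum_u2(x_u-1)\ge2\gamma m$. If $x_v\ge3$, then $\Delta_{uv}\ge\frac12(x_v-1)(x_v-2)$ whenever $x_u\le1$, and there are at least $m/4$ such $u$. Hence $\sum_u\Delta_{uv}\ge\gamma m(x_v-1)(x_v-2)$ for every $v$. Each interaction thus lowers $\Psi$ by at least $\gamma\Psi/m$ in expectation, and Markov's inequality finishes the proof.
\end{proof}

A union bound over coupons would now give $O(m\log mn)$ interactions. We avoid the union bound by first assembling $(1+\gamma)m$ full sets, which then spread as if they were copies of one coupon.

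\begin{theorem}\label{thm:ub}
Fix $\eps\in(0,1)$, and let $m$ be sufficiently large in terms of $\eps$. If $r_c\ge(1+\eps)\lambda^*n$, then $r_e=O(m\ln m+mL^2/\lambda)$ is sufficient for an online strategy to succeed with probability at least $1-\frac1m$.
\end{theorem}

\begin{proof}
Take $\gamma$ and $K$ from Lemma~\ref{lem:supply}, and let $g:=\lceil1000L/(\gamma\lambda)\rceil=O(\ln m)$. Every collector starts as a \emph{keeper} of weight $1$. A keeper is \emph{light} if her weight is less than $g$. The strategy has three stages.
\begin{enumerate}
\item \emph{Pooling}, for $6mg$ interactions. When two light keepers meet, one of them, chosen by a coin, hands over all her coupons and her weight, and stops being a keeper.
\item \emph{Mixing}, for $\lceil200mgL\rceil$ interactions. When two keepers meet, they split evenly.
\item \emph{Spreading}, for $\lceil5\gamma^{-1}m\ln m\rceil$ interactions. Every pair splits evenly.
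\end{enumerate}
Other meetings change nothing. Since $L\le\ln m$, the total length is $O(m\ln m+mL^2/\lambda)$. Each of the constantly many exceptional events below has probability $o(1/m)$.

\medskip\noindent\emph{Pooling.}
With $i$ light keepers, the wait for the next merger is geometric with mean $\frac{m(m-1)}{i(i-1)}$. From any state, the time until at most $m/g$ light keepers remain is dominated by an independent sum of these variables over $m/g<i\le m$. This sum has mean at most $2mg$ and variance $O(mg^3)$, so it exceeds $3mg$ with probability $O(g/m)$. Applying this to both halves of the stage gives failure probability $O(g^2/m^2)$.

At most $m/g$ keepers are not light, and all weights are at most $2g$. We may therefore assume that the final number $k$ of keepers satisfies
\[
\frac m{2g}\le k\le\frac{2m}g\enspace.
\]
Let $w_v$ and $y_v$ be the weight and holding of keeper $v$ at this point. Thus $y_v$ consists of the samples of $w_v$ collectors, and $\sum_vw_v=m$.

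\medskip\noindent\emph{Mixing.}
The number $t$ of meetings between keepers in this stage is binomial, with mean between $66kL$ and $401kL$. By Chernoff bounds we may assume that $50kL\le t\le500kL$. Condition on $t$ and on the pairs and coins of the pooling stage. The $t$ pairs of keepers are then independent and uniform, and they are independent of the samples.

Let $A$ be the $k\times k$ doubly stochastic matrix that describes exact averaging along these pairs, and let $U$ have all entries $1/k$. Averaging a random pair of coordinates of a vector with sum zero multiplies its expected squared norm by $1-\frac1{k-1}$. Applying this to each column gives, in the Frobenius norm,
\begin{equation}\label{eq:frob}
\Exp{\|A\|_F^2}-1=\Exp{\|A-U\|_F^2}\le ke^{-t/k}\le ke^{-50L}\enspace.
\end{equation}

To account for rounding, give each keeper a number $e_u$, initially $0$. When keepers $u,v$ meet, replace both $e_u$ and $e_v$ by $(e_u+e_v+1)/2$. By induction, the holdings at the end of the stage satisfy $x_u\ge\sum_vA_{uv}y_v-e_u$. Moreover $\sum_ue_u=t\le1000mL/g\le\gamma\lambda m$. So
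\begin{equation}\label{eq:sets}
\sum_u\min x_u\ge N-\gamma\lambda m,\qquad\text{where } N:=\sum_u\min\Big(\sum_vA_{uv}y_v\Big)\enspace.
\end{equation}
We claim that $N\ge Km-3\gamma\lambda m$ with probability $1-o(1/m)$.

Suppose first that $L\ge\frac1{10}\ln m$. Then the bound in \eqref{eq:frob} is at most $m^{-4}$. By Markov's inequality, all entries of $A$ are at least $(1-\gamma)/k$ with probability $1-O(m^{-2})$. Together with Lemma~\ref{lem:supply}, this gives $N\ge(1-\gamma)Km\ge Km-\gamma\lambda m$.

Suppose now that $L<\frac1{10}\ln m$, so that $L=\ln\ln mn$. Let $\theta:=e^{-2L}\ge m^{-1/5}$, and define
\[
\hat A_{uv}:=\min\{A_{uv},\theta\},\qquad Z:=\sum_{u,v}(A_{uv}-\hat A_{uv})\le\|A\|_F^2/\theta\enspace.
\]
By \eqref{eq:frob}, $\Exp Z\le m^{1/5}+ke^{-48L}=o(k)$. Changing one of the $t$ pairs changes one factor of $A$ by at most $4$ in the entrywise $\ell_1$ norm. Multiplication by a doubly stochastic matrix, on either side, does not increase this norm, so $Z$ changes by at most $4$. By McDiarmid's bound, $Z\le\gamma k/4$ with probability $1-e^{-\Omega(k/L)}$. Fix an $A$ for which this holds.

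For a keeper $u$ and a coupon $\alpha$, the variable $\sum_v\hat A_{uv}y_v(\alpha)$ is a sum of independent terms in $[0,\theta]$, one for each sample. Its mean is $\mu_u:=\lambda\sum_v\hat A_{uv}w_v$, and
\[
\sum_u\mu_u\ge\lambda(m-2gZ)\ge(1-\gamma)\lambda m\enspace.
\]
Let $s_u:=\gamma\mu_u+2\gamma^{-1}\theta\ln mn$, so that $s_u^2\ge8\theta\mu_u\ln mn$. By a Chernoff bound, the variable is below $\mu_u-s_u$ with probability at most $(mn)^{-4}$. Take a union bound over $u$ and $\alpha$, and note that $\theta\ln mn=o(1)$. With probability at least $1-(mn)^{-3}$,
\[
N\ge\sum_u(\mu_u-s_u)\ge(1-2\gamma)\lambda m-o(m)\ge Km-3\gamma\lambda m\enspace.
\]
This proves the claim. By \eqref{eq:sets}, the keepers now hold at least $Km-4\gamma\lambda m\ge(1+\gamma)m$ full sets.

\medskip\noindent\emph{Spreading.}
If two collectors with $a$ and $b$ full sets split evenly, they end with at least $\lceil\frac{a+b}2\rceil$ and $\lfloor\frac{a+b}2\rfloor$ full sets. So the numbers of full sets dominate the process of Lemma~\ref{lem:spread}. Every collector therefore ends with a full set, except with probability at most $3m^{-3}$.
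\end{proof}

The strategy is local: apart from their own states, the two collectors need only the parameters and the index of the interaction. It also recovers the guarantee of \cite[Theorem 7]{AD21} for large $m$. If $r_c\ge36(n+\frac{n\ln n}m)$, then every coupon has at least $\lambda m/2$ copies, except with probability $ne^{-\lambda m/8}\le e^{-4m}n^{-3}$. If spreading continues for $\lceil5\gamma^{-1}m\ln mn\rceil$ interactions, Lemma~\ref{lem:spread} applied to each coupon then brings the total failure probability below $\frac1{mn}$.

\section{Can Any Strategy Do Better?}\label{sec:lb}
We prove a lower bound for each of the two terms of $R$. The first uses collectors who meet nobody, as in \cite[Lemma 9]{AD21}, but for a different range of $r_c$.

\begin{lemma}\label{lem:lb1}
If $r_c\le\frac12n\ln mn$ and $r_e\le\frac1{20}m\ln m$, then every strategy succeeds with probability $o(1)$.
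\end{lemma}

\begin{proof}
The expected number of collectors with no interaction is $m(1-2/m)^{r_e}\ge(1-o(1))m^{0.9}$. These events are pairwise negatively correlated, since $\frac{(m-2)(m-3)}{m(m-1)}\le(1-\frac2m)^2$. By Chebyshev's inequality, there are at least $\frac12m^{0.9}$ such collectors with probability $1-o(1)$.

A collector misses a given coupon with probability $(1-\frac1n)^{r_c}\ge4^{-\lambda}\ge(mn)^{-0.7}$. By Statement~\ref{st:corr}(b), she samples a full set with probability at most $\exp(-m^{-0.7})$. The probability that $\frac12m^{0.9}$ given collectors all do so is at most $\exp(-\frac12m^{0.2})$.
\end{proof}

The second bound takes three steps. We define an idealized process on a tree and show that it depends smoothly on its input. We use this to compare an arbitrary strategy with the tree. Finally, we show that the tree produces full sets slowly.

\subsection{A Tree of Rounded Averages}
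Let $p:=\frac2{m-1}$. For a finitely supported distribution $\nu$ on $\Z^n$, take independent $y,y'\sim\nu$ and a fair bit $\xi$. Let $T\nu$ be the law of the vector that equals $y$ with probability $1-p$, and $\lfloor(y+y'+\xi)/2\rfloor$ with probability $p$. Define
\[
\Phi_j(\nu):=\mathbf E_{y\sim T^j\nu}[\min y],\qquad\text{so that }\Phi_{j+1}(\nu)=\Phi_j(T\nu)\enspace.
\]

We represent $T^j\nu$ by a random binary tree $\mathcal T_j$. The tree $\mathcal T_0$ is a single leaf. With probability $1-p$, the tree $\mathcal T_{j+1}$ is a copy of $\mathcal T_j$; otherwise it is a root joined to two independent copies of $\mathcal T_j$. Leaves get independent labels from $\nu$, and internal vertices get independent fair bits. The value of a leaf is its label. A vertex with bit $\xi$ whose children have values $y,y'$ has value $\lfloor(y+y'+\xi)/2\rfloor$. The value of the root then has law $T^j\nu$. Let $Y$ be its smallest coordinate, so that $\Phi_j(\nu)=\Exp Y$.

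Consider a leaf $\ell$ with depth $d=d_\ell$ and label $y$. Going from $\ell$ up to the root, let $\xi_0,\dots,\xi_{d-1}$ be the bits on the path, and let $z_0,\dots,z_{d-1}$ be the values of the subtrees hanging off it. The nested floors collapse to
\begin{equation}\label{eq:path}
\text{root value}=\Big\lfloor\frac{y+B_\ell+b}{2^d}\Big\rfloor,\qquad B_\ell:=\sum_i2^iz_i,\quad b:=\sum_i2^i\xi_i\enspace.
\end{equation}
Here $b$ is uniform on $\{0,\dots,2^d-1\}$ and independent of $y$ and $B_\ell$. Averaging over $b$ alone gives
\begin{equation}\label{eq:linear}
\mathbf E_b[Y]=2^{-d}\min(y+B_\ell)\enspace.
\end{equation}

Our trees will have far more than $m$ leaves, but few of the leaves matter. Call a leaf \emph{pivotal} if adding $1$ to all coordinates of its label increases $Y$.

\begin{lemma}\label{lem:pivotal}
Let $S$ be the number of pivotal leaves of $\mathcal T_j$, and let $\tau:=1+pj$. For every $\nu$, we have $\Exp{S^2}=O(\tau^2\log^22n)$.
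\end{lemma}

\begin{proof}
Let $S_\alpha$ count the leaves at which adding $1$ increases coordinate $\alpha$ of the root. A pivotal leaf increases every minimal coordinate, so $S\le\max_\alpha S_\alpha$.

An increase by $1$ passes through an internal vertex exactly when $y(\alpha)+y'(\alpha)+\xi$ is odd. This has probability $\frac12$, whatever the two subtrees are. Define $a_i$ by $1+a_i=\Exp{(1+1/\tau)^{S_\alpha}}$ in $\mathcal T_i$. Then $a_0=1/\tau$ and
\[
1+a_{i+1}=(1-p)(1+a_i)+\tfrac p2\big(1+(1+a_i)^2\big)=1+a_i+\tfrac p2a_i^2\enspace.
\]
Hence $1/a_{i+1}\ge1/a_i-p/2$, and so $a_j\le1$. Since $(1+1/\tau)^\tau\ge2$, Markov's inequality and a union bound give $\Prob{S\ge x\tau}\le2n\,2^{-x}$ for all $x\ge0$. Integrating this bound proves the lemma.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $H\ge1$ be an integer, let $\nu$ be a distribution on $\{0,\dots,H\}^n$, and let $\tau:=1+pj$. There is a finitely supported random vector $B\in\Z^n$ such that, for every distribution $\nu'$ on $\{0,\dots,H\}^n$,
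\[
\Phi_j(\nu')-\Phi_j(\nu)=\mathbf E_B\int\min(y+B)\,d(\nu'-\nu)(y)+O(\eta^2H^3\tau^2\log^22n)\enspace,
\]
where $\eta$ is the total variation distance between $\nu$ and $\nu'$.
\end{lemma}

\begin{proof}
Let $\sigma:=\nu'-\nu$, and consider the polynomial $\phi(t):=\Phi_j(\nu+t\sigma)$ on $[0,1]$. Differentiating one leaf at a time and using \eqref{eq:linear},
\[
\phi'(0)=\Exp{\sum_\ell2^{-d_\ell}\int\min(y+B_\ell)\,d\sigma(y)}\enspace.
\]
Since $\sum_\ell2^{-d_\ell}=1$, this is the main term, with $B=B_\ell$ for a leaf $\ell$ chosen with probability $2^{-d_\ell}$. It remains to bound $\phi''$.

Fix the tree and all its labels, and take distinct leaves $\ell,\ell'$ with labels $y_0,w_0$. Let $E(y,w)$ be the expectation of $Y$ over the bits when these two labels are replaced by $y,w$. We claim that for all $y_1,y_2,w_1,w_2\in\{0,\dots,H\}^n$,
\begin{equation}\label{eq:mixed}
|E(y_1,w_1)-E(y_2,w_1)-E(y_1,w_2)+E(y_2,w_2)|\le24H^3\,\Prob{\ell\text{ and }\ell'\text{ are pivotal}}.
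\end{equation}
The probability is over the bits, and refers to the \emph{original} labels $y_0,w_0$.

Let $d$ be the depth of $\ell'$. The leaf $\ell$ lies in one of the subtrees hanging off the path from $\ell'$ to the root, say at depth $s$ in the subtree with index $i$. Applying \eqref{eq:path} twice gives
\[
Y=\Big\lfloor\frac{F_{y,w}(a)+b}{2^d}\Big\rfloor,\qquad F_{y,w}(a):=\min\Big(w+B'+2^i\Big\lfloor\frac{y+B''+a}{2^s}\Big\rfloor\Big)\enspace.
\]
Here $a\in\{0,\dots,2^s-1\}$ and $b\in\{0,\dots,2^d-1\}$ are independent and uniform, and encode the bits on the two paths. The integer vectors $B',B''$ depend only on the other bits and the other labels. We prove \eqref{eq:mixed} with the other bits fixed, and it then follows by averaging. With these bits fixed,
\[
E(y,w)=2^{-d-s}\sum_{a=0}^{2^s-1}F_{y,w}(a)\enspace.
\]

As a function on all of $\Z$, each $F=F_{y,w}$ is integer-valued and nondecreasing, with $F(a+2^s)=F(a)+2^i$. Call $a$ a \emph{jump} if $F(a+1)>F(a)$. Each value of $F$ is attained at exactly one jump. So the number of jumps modulo $2^s$ equals the number of values modulo $2^i$. Call this number $J(y,w)$, and let $J:=J(y_0,w_0)$. We make three observations.
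\begin{enumerate}
\item[(i)] If $a$ is a jump of $F_{y_0,w_0}$ and $F_{y_0,w_0}(a)+b\equiv-1\pmod{2^d}$, then both leaves are pivotal. So the probability in \eqref{eq:mixed} is at least $2^{-d-s}J$.
\item[(ii)] Changing $w$ within $\{0,\dots,H\}^n$ changes $F_{y,w}(a)$ by at most $H$. Counting values, we get $J(y_0,w)\le(2H+1)J$.
\item[(iii)] For $y\in\{0,\dots,H\}^n$ we have $F_{y_0,w}(a-H)\le F_{y,w}(a)\le F_{y_0,w}(a+H)$. So $F_{y_1,w}(a)=F_{y_2,w}(a)$ unless one of $a-H,\dots,a+H-1$ is a jump of $F_{y_0,w}$.
\end{enumerate}
By (ii) and (iii), the function $F_{y_1,w_1}-F_{y_2,w_1}-F_{y_1,w_2}+F_{y_2,w_2}$ is nonzero at no more than $4H(2H+1)J$ points of $\{0,\dots,2^s-1\}$. By (ii), its absolute value is at most $2H$. The left side of \eqref{eq:mixed} is therefore at most $24H^3\,2^{-d-s}J$, and (i) proves the claim.

Now draw the tree, with all labels from $\nu+t\sigma$. Then $\phi''(t)$ is the expectation of the sum of $\iint E(y,w)\,d\sigma(y)\,d\sigma(w)$ over ordered pairs of distinct leaves. The measure $\sigma$ is $\eta$ times a difference of two probability distributions. So \eqref{eq:mixed} gives $|\phi''(t)|\le24H^3\eta^2\,\Exp{S^2}$, and the lemma follows from Lemma~\ref{lem:pivotal} and Taylor's theorem.
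\end{proof}

\subsection{Comparing a Strategy with the Tree}
The reason that no exchange can beat an even split is the following. For integer vectors $x,x',B$ and $s=x+x'$,
\begin{equation}\label{eq:key}
\min(x+B)+\min(x'+B)\le\min(s+2B)=\min(\lfloor s/2\rfloor+B)+\min(\lceil s/2\rceil+B)\enspace.
\end{equation}
The equality holds because the last two terms are the floor and the ceiling of $\frac12\min(s+2B)$. By Lemma~\ref{lem:smooth}, functions of the form $\min(y+B)$ are the only ones that matter to first order. We sum the one-step errors along the trajectory, as is common in proofs of propagation of chaos (see, e.g., \cite{MM13}).

\begin{lemma}\label{lem:compare}
Let $\ln n\le m^{0.01}$ and $r\le m\ln^2m$. Fix initial holdings whose entries are at most $D:=m^{0.02}$, and let $\mu_0$ be the law of the holding of a uniformly random collector. Then every online strategy with $r$ interactions succeeds with probability at most $\Phi_r(\mu_0)+o(1)$.
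\end{lemma}

\begin{proof}
Let $H:=\lceil m^{0.1}\rceil$, and let $\tilde x_v$ be $x_v$ with every coordinate truncated at $H$. We first show that truncation affects few collectors. Let $\rho_i$ be the maximum over $\alpha$ of the fraction of collectors with $x_v(\alpha)\ge H/2$ after $i$ interactions.

Define $f(x):=x^2$ for $0\le x\le H$, and $f(x):=2Hx-H^2$ for $x\ge H$. Integrating $f''$ shows that
\[
0\le f(a+b)-f(a)-f(b)\le2\min\{a,H\}\min\{b,H\}\qquad(a,b\ge0)\enspace.
\]
So if the $i$th pair is $u,v$, any exchange raises $\sum_wf(x_w(\alpha))$ by at most $Z_i(\alpha):=2\tilde x_u(\alpha)\tilde x_v(\alpha)$. This lies in $[0,2H^2]$. Given the past, its mean is at most $4D^2$, since there are at most $mD$ copies of $\alpha$. Using $e^x\le1+2x$ on $[0,1]$, we get
\[
\Exp{\exp\Big(\frac1{2H^2}\sum_{i\le r}Z_i(\alpha)\Big)}\le e^{4rD^2/H^2}\enspace.
\]
Summing over $\alpha$ and applying Jensen's inequality gives $\Exp{\max_\alpha\sum_iZ_i(\alpha)}\le2H^2\ln n+8rD^2$. Initially $\sum_wf(x_w(\alpha))\le mD^2$, and $f(H/2)=H^2/4$. Hence
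\begin{equation}\label{eq:rho}
\Exp{\rho_i}=O(D^2H^{-2}\ln^2m)\qquad\text{for all }i\le r\enspace.
\end{equation}

Let $\mu_i$ be the empirical distribution of $\tilde x_1,\dots,\tilde x_m$ after $i$ interactions, and condition on the history up to that time. Then $T\mu_i$ is the expected empirical distribution after one random pair of these vectors is split evenly. Indeed, the definition of $T$ averages the vectors of two \emph{distinct} collectors with probability $p\frac{m-1}m=\frac2m$, and otherwise returns the vector of a uniform collector. In particular, both $T\mu_i$ and $\mu_{i+1}$ are within total variation distance $\frac2m$ of $\mu_i$.

Fix $B\in\Z^n$. Let $u,v$ be the next pair, and use primes for their new holdings. By the equality in \eqref{eq:key},
\[
\Exp{\int\min(y+B)\,d(\mu_{i+1}-T\mu_i)(y)}=\frac1m\Exp{\Delta},
\]
where
\[
\Delta:=\min(\tilde x'_u+B)+\min(\tilde x_v'+B)-\min(\tilde x_u+\tilde x_v+2B)\enspace.
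\]
Adding a constant to $B$ does not change $\Delta$, so assume that $\min B=B(\alpha_0)=0$. Then $\Delta\le2H$ always. With probability at least $1-2\rho_i$, both $x_u(\alpha_0)$ and $x_v(\alpha_0)$ are less than $H/2$. In that case, a coordinate $\alpha$ minimizing $\tilde x_u+\tilde x_v+2B$ has $\tilde x_u(\alpha)+\tilde x_v(\alpha)<H$. So there is no truncation at $\alpha$, and $\tilde x'_u(\alpha)+\tilde x'_v(\alpha)=\tilde x_u(\alpha)+\tilde x_v(\alpha)$, which gives $\Delta\le0$. Thus $\Exp\Delta\le4H\rho_i$.

Apply Lemma~\ref{lem:smooth} with $\nu=T\mu_i$, $\nu'=\mu_{i+1}$ and $j=r-i-1$. Here $\eta\le\frac4m$ and $\tau=O(\ln^2m)$. The law of $B$ is determined by the history, so it does not depend on the next pair. Therefore, given the history,
\[
\Exp{\Phi_{r-i-1}(\mu_{i+1})}\le\Phi_{r-i}(\mu_i)+\frac{4H\rho_i}m+O\Big(\frac{H^3m^{0.02}\ln^4m}{m^2}\Big)\enspace.
\]
Taking expectations, summing over $i<r$, and using \eqref{eq:rho},
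\[
\Exp{\Phi_0(\mu_r)}\le\Phi_r(\mu_0)+O\Big(\frac{D^2\ln^4m}H+\frac{H^3m^{0.02}\ln^6m}m\Big)=\Phi_r(\mu_0)+o(1)\enspace.
\]
Finally, $\Phi_0(\mu_r)=\frac1m\sum_v\min\tilde x_v$ is nonnegative, and it is at least $1$ if the strategy succeeds.
\end{proof}

\subsection{How Slow Is the Tree?}
Take $\mathcal T_j$ with its bits, and assign an independent uniform collector to each leaf. Given $X\in\Z_{\ge0}^m$, label each leaf by the entry of its collector, and let $C(X)$ be the value of the root. This defines a random nondecreasing function $C$.

Let $X$ have independent $\mathrm{Bin}(r_c,1/n)$ entries, like the counts of one coupon after the collection phase. For integers $z\ge1$, define the quantiles
\[
q(z):=\min\big\{k\in\Z_{\ge0}:\ \mathbf{Pr}_X[C(X)\le k]\ge2^{-z}\big\},\qquad Q_j(z):=\mathbf E_C[q(z)]\enspace.
\]
Both are nonincreasing in $z$. If there are many more than $2^z$ coupons, we expect one of them to have at most $q(z)$ copies at the root. We will see that $Q_j$ satisfies an inequality similar to the min-plus recurrence in \cite{AC17}. As in that paper, we bound it by exhibiting a supersolution.

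\begin{lemma}\label{lem:slow}
Let $m$ be large, let $1\le\lambda\le\Lambda\le\ln m$, and let $pr\le\Lambda^2/(224\lambda)$. Then $Q_r(z)\le16\Lambda e^{\Lambda/2}/z$ for every integer $z\ge1$.
\end{lemma}

\begin{proof}
Define
\[
\beta:=\frac{8\lambda}\Lambda\le8,\qquad A_j:=2\Lambda\exp\Big(\frac\Lambda4+7\beta pj\Big),\qquad G_j(z):=\beta\ln\Big(1+\frac{A_j}z\Big)\enspace.
\]
We show by induction on $j\le r$ that $Q_j\le G_j$. This suffices, because $A_r\le2\Lambda e^{\Lambda/2}$.

By Markov's inequality, $q(1)\le2\,\mathbf E_X[C(X)]$. Rounding by a fair bit preserves means, so $Q_j(z)\le2\lambda$ for all $j$ and $z$. For $z\le2\Lambda$ we have $G_j(z)\ge\beta\Lambda/4=2\lambda$, so only $z>2\Lambda$ needs attention. For such $z$ we have $Q_0(z)=0$, since $(1-\frac1n)^{r_c}\ge4^{-\lambda}\ge2^{-z}$.

Assume now that $Q_j\le G:=G_j$, write $A:=A_j$, and fix $z>2\Lambda$. With probability $p$, the tree $\mathcal T_{j+1}$ joins two independent copies of $\mathcal T_j$ at a root with bit $\xi$. Let $q_1,q_2$ be the quantiles of the two copies. By Statement~\ref{st:corr}(a), for every $1\le w\le z-1$,
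\[
q(z)\le\big\lfloor\big(q_1(w)+q_2(z-w)+\xi\big)/2\big\rfloor\enspace.
\]
We use this with $w=W$, where $W$ is the least positive integer with $q_1(W)=q_1(z-1)$. Since $W$ is independent of $q_2$ and $\xi$,
\begin{equation}\label{eq:rec}
Q_{j+1}(z)\le(1-p)Q_j(z)+\tfrac p2\big(G(z-1)+\Exp{G(z-W)}\big)\enspace.
\end{equation}
Let $\delta:=G(z)-Q_j(z)\ge0$. As $q_1$ takes \emph{integer} values, for $w\le z-2$ we have
\[
\Prob{W>w}\le Q_j(w)-Q_j(z-1)\le G(w)-G(z)+\delta\enspace.
\]
Summation by parts then gives $\Exp{G(z-W)}\le G(z-1)+\Sigma+\delta G(1)$, where
\[
\Sigma:=\sum_{w=1}^{z-2}\big(G(w)-G(z)\big)\big(G(z-w-1)-G(z-w)\big)\enspace.
\]
Substitute this into \eqref{eq:rec}. The coefficient of $\delta$ is $\frac p2G(1)-(1-p)$, which is negative because $G(1)=O(\ln m)$. Hence
\begin{equation}\label{eq:rec2}
Q_{j+1}(z)\le G(z)+p\big(G(z-1)-G(z)\big)+\tfrac p2\Sigma\enspace.
\end{equation}

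Let $\theta:=\frac A{A+z}$. For $1\le w<z$ and $y\ge2$, direct calculation gives
\[
G(w)-G(z)=\beta\ln\Big(1+\theta\,\frac{z-w}w\Big),\qquad G(y-1)-G(y)\le\frac{2\beta A}{y(A+y)}\enspace.
\]
Consider the term of $\Sigma$ with $z-w=y$. If $y\le z/2$, it is at most $\frac{2\beta\theta y}z\cdot\frac{2\beta}y$, and these terms contribute at most $2\beta^2\theta$ in total. If $y>z/2$, it is at most $\beta\ln\frac zw\cdot\frac{8\beta\theta}z$. Since $\sum_{w\le z}\ln\frac zw\le z$, these terms contribute at most $8\beta^2\theta$. Also $G(z-1)-G(z)\le2\beta\theta/z\le2\beta^2\theta$, because $z\ge1/\beta$. So \eqref{eq:rec2} yields
\[
Q_{j+1}(z)\le G(z)+7p\beta^2\theta\enspace.
\]
As a function of $\ln A$, the value $G(z)$ is convex with derivative $\beta\theta$. Since $\ln A_{j+1}=\ln A+7\beta p$, the right side is at most $G_{j+1}(z)$.
\end{proof}

We can now prove the second lower bound.

\begin{lemma}\label{lem:lb2}
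If $\lambda\ge1$, $L^2\ge200^2\lambda\ln m$, and $r_e\le2\cdot10^{-8}\,mL^2/\lambda$, then every online strategy succeeds with probability $o(1)$.
\end{lemma}

\begin{proof}
We consider only the first $n':=\min\{n,\lfloor\exp(m^{0.01})\rfloor\}$ coupons. Once all samples are fixed, an online strategy induces an online strategy for these coupons. Let $z:=\lfloor\frac12\log n'\rfloor$ and $\Lambda:=\ln z\le\ln m$.

The hypothesis gives $\ln\ln mn\ge\sqrt{\ln m}$, so $\ln n\ge\frac12\ln mn$ for large $m$. Hence $\Lambda\ge L/100-O(1)\ge L/200$. It follows that $\Lambda^2\ge\lambda\ln m$, and so $\Lambda\ge\lambda$ and $\Lambda\ge\sqrt{\ln m}$. It also follows that $r:=r_e\le m\Lambda^2/(1000\lambda)$. Thus $r$ satisfies the hypotheses of Lemmas~\ref{lem:compare} and~\ref{lem:slow}.

Let $\mathcal G$ be the event that no collector samples more than $D=m^{0.02}$ copies of any of the $n'$ coupons. It fails with probability at most $mn'(e\lambda/D)^D=o(1)$. By Lemma~\ref{lem:compare}, the success probability is at most $\Exp{\Phi_r(\mu_0)\mathbf 1_{\mathcal G}}+o(1)$.

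Write $X^\alpha:=(x_v(\alpha))_{v\in[m]}$ for the initial counts of coupon $\alpha$. Then $\Phi_r(\mu_0)=\mathbf E_C[\min_{\alpha\le n'}C(X^\alpha)]$. For fixed $C$, Statement~\ref{st:corr}(b) shows that this minimum exceeds $q(z)$ with probability at most $(1-2^{-z})^{n'}\le e^{-\sqrt{n'}}$. On $\mathcal G$ it never exceeds $D$. By Lemma~\ref{lem:slow},
\[
\Exp{\Phi_r(\mu_0)\mathbf 1_{\mathcal G}}\le Q_r(z)+De^{-\sqrt{n'}}\le16\Lambda e^{-\Lambda/2}+De^{-\sqrt{n'}}\enspace.
\]
This is $o(1)$, since $\Lambda\ge\sqrt{\ln m}$ and $\sqrt{n'}\ge z=e^\Lambda$.
\end{proof}

The two lower bounds together match Theorem~\ref{thm:ub}.

\begin{theorem}\label{thm:lb}
If $r_c\le\frac12n\ln mn$ and $r_e\le10^{-8}(m\ln m+mL^2/\lambda)$, then every online strategy succeeds with probability $o(1)$ as $m\to\infty$, uniformly in $n\ge2$ and $r_c$.
\end{theorem}

\begin{proof}
If $\lambda<1$, there are too few samples to succeed. If $L^2<200^2\lambda\ln m$, then $r_e\le\frac1{20}m\ln m$, and Lemma~\ref{lem:lb1} applies. In the remaining case $r_e\le2\cdot10^{-8}\,mL^2/\lambda$, and Lemma~\ref{lem:lb2} applies.
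\end{proof}

Consider the regime of the conjecture, in which $(1+\eps)\lambda^*n\le r_c=O(n+\frac{n\ln n}m)$. Both theorems apply when $m$ is large, and the optimal number of interactions is
\[
\Theta\left(m\ln m+\frac{m\min\{\ln m,\ \ln\ln mn\}^2}{1+(\ln n)/m}\right)\enspace.
\]
This is $o(m\log mn)$ whenever $\log n/\log m\to\infty$, so the conjectured bound fails for all superpolynomial $n$. The earlier lower bound $\Omega(m\log m)$ is tight as long as $\ln\ln n=O(\sqrt{\ln m})$. From there up to $\ln n=m$, the answer is $\Theta(m(\ln\ln n)^2)$. For still larger $n$, the collectors are forced to sample many spare coupons, and these make exchanging easier. Once $\ln n\ge m\ln m$, the answer is again $\Theta(m\log m)$.

\section{Conclusions and Open Problems}
For large groups, and for $(1+\eps)\lambda^*n\le r_c\le\frac12n\ln mn$, we have found the order of the number of interactions that online strategies need. The answer is the same for every success probability between a positive constant and $1-\frac1m$.

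Several questions remain. We have not determined the leading constant, or the dependence on $\eps$ as the number of samples approaches the threshold. Since the limit law of the min-plus tree is known exactly \cite{AC17}, Lemma~\ref{lem:compare} may be a starting point for the constant when the term $mL^2/\lambda$ dominates.

Our strategy also relies on trust: during pooling, a collector may hand over her whole album and wait for a full one to come back. The model permits this, but real collectors might agree to part only with duplicates. Theorem~\ref{thm:lb} holds for such collectors too, and we do not know whether they can match it.

\end{document}
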